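# Iterated Reduction to the Isotropy for Universal Equivariant Aggregation: Ten Directions Suffice in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks on a homogeneous space aggregate features through kernels that depend only on invariants of pairs of poses. They are universal when a pose is a full group element. We show that for the Euclidean group $E(n)$ a position and **ten** orthonormal directions suffice, however large $n$ is. Such networks approximate every continuous equivariant operator on scalar signals, with kernels that depend on at most $121$ invariants. If inputs and queries carry $p$ and $q$ additional vectors, then $2p+q+10$ directions suffice. The expressivity hierarchy of Stiefel pose spaces therefore collapses, unlike the Weisfeiler–Leman hierarchy for permutations. For $SE(n)$ it does not collapse, and the number of directions needed is $n/2+O(1)$. The proof passes repeatedly to isotropy subgroups and stores the whole chain of reductions in six vectors.

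## 1 Introduction

A standard way to build symmetry into a network is to index its features by a homogeneous space $G/H$ and to alternate pointwise nonlinearities with aggregation. The aggregation kernels are joint invariants of two poses (Cohen et al., 2019; Bekkers et al., 2024). García-Castellanos et al. (2026) compute such invariants on heterogeneous products by reducing to an isotropy subgroup. They leave open whether equivariant aggregation built from these invariants achieves universal approximation. They also point out that the number of invariants needed for full expressivity grows with the dimension of the group.

For Euclidean symmetry, the natural pose spaces are the affine Stiefel manifolds
$$Z_k=\{(x,F):x\in\mathbb R^n,\ F\in\mathbb R^{n\times k},\ F^\top F=I_k\}\cong E(n)/O(n-k),\qquad 0\le k\le n.$$
They range from positions ($k=0$) and position-orientations ($k=1$) to the whole group ($k=n$). How large must $k$ be for universality?

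Experience with permutations suggests that $k$ must grow with $n$. Networks whose features are indexed by $k$-tuples of vertices are limited by the Weisfeiler–Leman test, and no fixed $k$ separates all graphs (Cai et al., 1992; Azizian and Lelarge, 2021). Further background is given in Appendix A.

We prove that for $E(n)$ a constant $k$ suffices. The result covers fields, tensor fields and clouds of poses, and makes no genericity assumption on the input. It lowers the dimension of a universal pose space from $n(n+1)/2$ to less than $11n$, and makes the number of pair invariants independent of $n$. We also determine the answer for $SE(n)$ up to an additive constant, and apply the result to Equivariant Neural Fields.

## 2 Main Result

The standard facts we use are collected in Appendix B.

**Problem Formulation.** Let $V=\mathbb R^n$. Let $G$ be $E(n)$ or $SE(n)$, and let $G_0$ be $O(n)$ or $SO(n)$ accordingly. The group acts on the heterogeneous product $X_p=\mathbb R^n\times V^p$ by
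$$(t,R)\cdot(x,v_1,\dots,v_p)=(Rx+t,Rv_1,\dots,Rv_p).$$
An *input* is an $\mathbb R^c$-valued Radon measure $\mu$ on $X_p$, and a *query* is a point of $X_q$. Inputs carry the vague topology, defined by compactly supported continuous test functions. Fields are inputs with a density, and weighted point clouds are atomic inputs.

A *network on $Z_k$* computes
$$h_0(z)=\int_{X_p}\kappa_0(z,y)\,d\mu(y),\qquad h_\ell(z)=\int_{Z_k}\kappa_\ell(z,z')\,\psi_\ell\big(h_{\ell-1}(z')\big)\,dz'. \tag{1}$$
Here $z\in Z_k$, except in the last layer, where $z\in X_q$. The $\psi_\ell$ are multilayer perceptrons with a fixed continuous non-polynomial activation, and $dz'$ is the invariant measure. The kernels are continuous, matrix-valued and $G$-invariant. They have compact support in the second argument, locally uniformly in the first. By Weyl's theorem, an $E(n)$-invariant kernel on $Z_k\times Z_k$ is a function of the $(k+1)^2$ numbers
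$$\|x'-x\|^2,\qquad F^\top(x'-x),\qquad F'^\top(x'-x),\qquad F^\top F'.$$

We call $Z_k$ *universal* if the following holds for every $c$, every compact set $K$ of inputs and every compact $D\subset X_q$. Each continuous function on $K\times D$ that agrees on any two points in the same $G$-orbit is a uniform limit of networks on $Z_k$. In particular, networks then approximate every continuous equivariant operator from inputs to fields on $X_q$.

**Approach Overview.** Features on $Z_k$ can represent polynomials in $k$ vector variables. Fixing one variable reduces the symmetry to an isotropy subgroup, but uses up that variable. We show that after fixing a bounded number of well-chosen vectors, the vectors and matrices that the network can compute have a joint stabilizer that preserves the entire input. Weyl's theorem then identifies the input up to symmetry. The central case is that of trilinear forms.

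### 2.1 Reduction by Six Vectors

A *reduction* is a pair $(W,B)$, where $W\subset V$ is a subspace and $B\subset\operatorname{End}(V)$ is a unital subalgebra closed under transposition, such that $BW\subset W$ and $ww'^\top\in B$ for all $w,w'\in W$. Its isotropy group is
$$H(W,B)=\{h\in O(n): hw=w\text{ for all }w\in W,\ \ hb=bh\text{ for all }b\in B\}.$$
We identify linear forms with vectors and bilinear forms with matrices. Let $\mathcal T$ be a finite set of trilinear forms on $V$. A reduction is *$\mathcal T$-stable* if, for each $t\in\mathcal T$ and each ordering of its arguments,
$$t(w,\cdot,\cdot)\in B\quad(w\in W),\qquad\qquad \big[v\mapsto\operatorname{tr}\big(b\,t(v,\cdot,\cdot)\big)\big]\in W\quad(b\in B). \tag{2}$$

**Lemma 2.1 (Six vectors).** *For every $\mathcal T$ there are $x_1,\dots,x_6\in V$ with the following property. If $(W,B)$ is $\mathcal T$-stable and $x_1,\dots,x_6\in W$, then every form in $\mathcal T$ is $H(W,B)$-invariant.*

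*Proof.* See Appendix C.1.

> **Intuition.** The isotropy group splits $V$ into blocks, and six vectors provide six free components in each block. Inserting one component into a trilinear form uses it up and produces a matrix, which reduces the group further. This may have to be repeated many times. However, when the matrix identifies two blocks, their unused components are pooled, and the supply is replenished. When two generic insertions produce no identification, the form must already vanish on the blocks concerned.

### 2.2 Universality of Bounded Frames

Let $\mathcal P_k$ be the algebra of real polynomials on $V^k$, with $(g\cdot P)(y)=P(g^{-1}y)$. For $r\le k$ we regard $\mathcal P_r$ as the polynomials in the first $r$ vector variables.

**Definition 2.1.** A unital subalgebra $\mathcal A\subset\mathcal P_k$ is *closed of width $k$* if every $G_0$-equivariant linear map $T:\mathcal P_k\to\mathcal P_k$ preserves it. A *matching* on $\mathcal A$ is a unital algebra homomorphism $\varphi:\mathcal A\to\mathcal P_k$ that commutes with every such $T$.

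Products model pointwise nonlinearities, and the maps $T$ model aggregation. Two inputs that no network distinguishes give rise to a matching.

**Theorem 2.1 (Rigidity).** *Let $r\ge1$. Suppose that $k\ge 2r+8$ if $G_0=O(n)$, and that $k\ge n/2+2r+8$ if $G_0=SO(n)$. For every matching $\varphi$ on a closed algebra $\mathcal A$ of width $k$, there is $g\in G_0$ such that $\varphi(P)=g\cdot P$ for all $P\in\mathcal A\cap\mathcal P_r$.*

*Proof.* See Appendix C.2.

**Theorem 2.2 (Universal equivariant aggregation).** *Let $p,q\le k\le n$.*

1. *For $G=E(n)$, the space $Z_k$ is universal if $k\ge 2p+q+10$.*
2. *For $G=SE(n)$, the space $Z_k$ is universal if $k\ge n/2+2p+q+10$, and is not universal if $2k+1<n$.*

*Proof.* See Appendix C.3.

**Remark 2.1.** A tensor field of order $p$ is a function on $X_p$ that is multilinear in the vectors. A symmetric tensor field of any order is a function on $X_1$. Thus thirteen directions suffice for all $E(n)$-equivariant operators between symmetric tensor fields, whatever their orders. To obtain tensor-valued outputs, project the last kernel onto the relevant polynomials in the query vectors, in $L^2$ of the unit ball.

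### 2.3 Properties of the Hierarchy

The proofs for this subsection are in Appendix C.4.

#### 2.3.1 Additional Directions Can Be Necessary

Hidden features cannot always be kept on the space that carries the inputs and outputs.

**Proposition 2.1.** *For $G=E(4)$ and $p=q=1$, the position-orientation space $Z_1$ is not universal, even for inputs supported on $Z_1$ and queries in $Z_1$.*

#### 2.3.2 Closed Algebras Are Rings of Invariants

A closed algebra of width one need not be the ring of invariants of any group (Radeschi, 2014; Mendes and Radeschi, 2020). A bounded number of extra variables removes all such examples.

**Corollary 2.1.** *Let $G_0=O(n)$ and let $\mathcal A$ be closed of width at least $3r+8$. Then $\mathcal A\cap\mathcal P_r=\mathcal P_r^{\Gamma}$ for a compact subgroup $\Gamma\subset O(n)$.*

## 3 Use Case: Equivariant Neural Fields

An Equivariant Neural Field (Wessels et al., 2025) is conditioned on a latent cloud $\zeta=\{(y_i,c_i)\}_{i=1}^N$ of poses and context vectors. Suppose that the poses are distinct points of $X_p$, which includes positions, position-orientations and affine Stiefel poses. The map
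$$\zeta\mapsto\sum_i(1,c_i)\,\delta_{y_i}$$
is continuous, equivariant and injective up to relabelling. A source–receiver query $(s,s')$ corresponds to $(s,s'-s)\in X_1$.

Hence every continuous decoder $f(s,s',\zeta)$ that is invariant under $E(n)$ and relabelling is approximated on compact sets by networks on $Z_{2p+11}$, for every $n\ge 2p+11$. The number of invariants per kernel depends neither on $n$ nor on $N$.

The theorem also applies to the Eikonal solution operator itself. Velocity fields with a common Lipschitz constant and values in a fixed interval $[a,b]\subset(0,\infty)$ form a compact set of inputs, on which travel time is continuous. For $n\ge11$, networks on $Z_{11}$ therefore approximate the map from velocities to travel times.

## 4 Discussion and Future Work

Aggregation with pair invariants is universal for $E(n)$ on a pose space with a bounded number of directions. Distinguishing mirror images requires about $n/2$ directions.

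The result has three limitations. It improves on lifting to the full group only when $n$ exceeds the stated number of directions, so it gives no saving in two or three dimensions. We do not know the optimal constant. We also give no bounds on depth or on the number of channels. Whether a single direction suffices for scalar signals in every dimension is a natural next question.

## References

- W. Azizian and M. Lelarge. Expressive power of invariant and equivariant graph neural networks. *ICLR*, 2021.
- E. Bekkers, S. Vadgama, R. Hesselink, P. van der Linden and D. Romero. Fast, expressive SE(n) equivariant networks through weight-sharing in position-orientation space. *ICLR*, 2024.
- G. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.
- J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
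- T. Cohen, M. Geiger and M. Weiler. A general theory of equivariant CNNs on homogeneous spaces. *NeurIPS*, 2019.
- V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache and P. Barceló. Three iterations of (d−1)-WL test distinguish non isometric clouds of d-dimensional points. *NeurIPS*, 2023.
- N. Dym and H. Maron. On the universality of rotation equivariant point cloud networks. *ICLR*, 2021.
- H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37, 1962.
- A. García-Castellanos, G. Bellaard, R. Duits, D. Pelt and E. Bekkers. Generalized reduction to the isotropy for flexible equivariant neural fields. arXiv:2603.08758, 2026.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- Y. Li and Y. Qiao. Linear algebraic analogues of the graph isomorphism problem and the Erdős–Rényi model. *FOCS*, 2017.
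- D. Littlewood. On unitary equivalence. *J. London Math. Soc.* 28, 1953.
- H. Maron, E. Fetaya, N. Segol and Y. Lipman. On the universality of invariant networks. *ICML*, 2019.
- R. Mendes and M. Radeschi. Laplacian algebras, manifold submetries, and the inverse invariant theory problem. *GAFA* 30, 2020.
- R. Mendes and M. Radeschi. Maximality of Laplacian algebras, with applications to invariant theory. *Ann. Mat. Pura Appl.* 202, 2023.
- M. Pacini, X. Dong, B. Lepri and G. Santin. Separation power of equivariant neural networks. *ICLR*, 2025.
- M. Radeschi. Clifford algebras and new singular Riemannian foliations in spheres. *GAFA* 24, 2014.
- S. Ravanbakhsh. Universal equivariant multilayer perceptrons. *ICML*, 2020.
- A. Schrijver. Tensor subalgebras and first fundamental theorems in invariant theory. *J. Algebra* 319, 2008.
- I. Singer. Infinitesimally homogeneous spaces. *Comm. Pure Appl. Math.* 13, 1960.
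- S. Villar, D. Hogg, K. Storey-Fisher, W. Yao and B. Blum-Smith. Scalars are universal. *NeurIPS*, 2021.
- D. Wessels et al. Grounding continuous representations in geometry: equivariant neural fields. *ICLR*, 2025.
- H. Weyl. *The Classical Groups*. Princeton University Press, 1946.
- D. Yarotsky. Universal approximations of invariant maps by neural networks. *Constr. Approx.* 55, 2022.

## Appendix A: Related Work

General universality theorems use features on the whole group (Ravanbakhsh, 2020), generating polynomial invariants (Yarotsky, 2022), or tensors of high order (Maron et al., 2019; Dym and Maron, 2021). Pacini et al. (2025) study how the choice of hidden representation affects separation for finite groups. For finite point clouds, inner products suffice (Villar et al., 2021), as does the $(n-1)$-dimensional Weisfeiler–Leman test (Delle Rose et al., 2023). Bekkers et al. (2024) treat position-orientation message passing on geometric graphs for $n=2,3$. We know of no earlier dimension-independent bound for the networks (1) on general inputs.

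The closest algebraic work is that of Mendes and Radeschi (2020; 2023). They study polynomial algebras closed under the Laplacian, and their generalized polarizations to several vector variables. Schrijver (2008) shows that contraction-closed tensor algebras are algebras of invariants. This is the analogue of Corollary 2.1 with unboundedly many variables.

Several of our tools are borrowed. Fixing variables is the pebbling method of Cai et al. (1992), and Li and Qiao (2017) individualize vectors to test tensors for isomorphism. Successive reduction to products of classical groups goes back to Littlewood (1953). Controlling higher derivatives by a connection-like tensor follows Cartan's equivalence method and Singer (1960). Proposition 2.1 was suggested by the Clifford foliations of Radeschi (2014). The main new ingredient is the reuse of components in Lemma 2.1.

## Appendix B: Mathematical Preliminaries

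A superscript $\mathbb C$ denotes complexification, and $E^H$ denotes the fixed space of $H$ in $E$.

**Lemma B.1.** *Let $(W,B)$ be a reduction, $U=W^\perp$ and $H=H(W,B)$. Then $H$ contains $I_W\oplus(-I_U)$, and $V^H=W$ and $\operatorname{End}_H(V)=B$. For every $j$, the $H$-invariant polynomials on $V^j$ are generated by the forms $\langle w,y_i\rangle$ and $\langle y_i,by_l\rangle$ with $w\in W$ and $b\in B$.*

*Proof.* We have $B=\operatorname{End}(W)\oplus B_U$, where $B_U$ is a unital transpose-closed algebra on $U$. The commutant of $B_U$ is a sum of matrix algebras over $\mathbb R$, $\mathbb C$ and $\mathbb H$. The group $H$ consists of its orthogonal elements, which span it. The first assertions follow from the double commutant theorem.

Moreover, $H$ is a product of groups $O(m)$, $U(m)$ and $Sp(m)$, each acting on its own sum of standard representations. By the first fundamental theorems (Weyl, 1946), the invariants are generated in degrees one and two. ∎

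**Lemma B.2.** *Let $E$ be a finite-dimensional representation of $O(n)$, and let $e:\Omega\to E$ be smooth on a nonempty open subset of a Euclidean space. For all $a$ in some nonempty open subset of $\Omega$,*
$$\operatorname{im}de_a\subset\mathfrak{so}(n)\cdot e(a)+E^{\operatorname{Stab}(e(a))}.$$

*Proof.* Choose $a$ so that $\operatorname{Stab}(e(a))$ has least dimension and, subject to this, fewest components. By the slice theorem (Bredon, 1972), nearby stabilizers are conjugate to subgroups of it, and hence to it. So $e$ maps a neighbourhood of $a$ into one orbit-type stratum. This is a submanifold with the displayed tangent space. ∎

The first part of the next lemma is the maximal-rank argument of Flanders (1962).

**Lemma B.3.** *Let $N:S\to\operatorname{Hom}(Q,R)$ be linear, where $S,Q,R$ are finite-dimensional complex spaces. For all $s$ in a nonempty Zariski-open subset of $S$, called generic, the following hold.*

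1. *$N(s')\ker N(s)\subset\operatorname{im}N(s)$ for all $s'\in S$.*
2. *If $Q=R$ and $\lambda$ is an eigenvalue of $N(s)$, there is a linear form $\ell$ on $S$ such that $(N(s')-\ell(s'))\ker(N(s)-\lambda)\subset\operatorname{im}(N(s)-\lambda)$ for all $s'\in S$.*

*Proof.* If a smooth family $A(\epsilon)$ has constant rank, each $v\in\ker A(0)$ extends to a smooth family with $A(\epsilon)v(\epsilon)=0$. Differentiating gives $A'(0)v\in\operatorname{im}A(0)$. This proves (1) wherever the rank is maximal.

For (2), the Jordan type of $N(s)$, with the eigenvalues left unlabelled, is a constructible function of $s$. It is therefore constant on a nonempty Zariski-open set. There the distinct eigenvalues are locally holomorphic. Their geometric multiplicities are upper semicontinuous with constant sum, so they are locally constant. Apply the first paragraph to $N(s)-\lambda(s)$, with $\ell=d\lambda$. ∎

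## Appendix C: Proofs

### C.1 Proof of Lemma 2.1

We may assume that $\mathcal T$ is closed under permuting arguments. Intersections of stable reductions are stable, and $(V,\operatorname{End}V)$ is stable. Hence any set of vectors and matrices generates a smallest stable reduction.

We construct increasing stable reductions $(W_j,B_j)$, and write $U_j=W_j^\perp$ and $H_j=H(W_j,B_j)$. We also construct tuples $\xi_j\in W_j^6$ and $H_j$-invariant subspaces $\Lambda_j\subset U_j^6$ with the following property.

> $(*)$ A stable reduction that contains the six entries of some $x\in\xi_j+\Lambda_j$ contains $(W_j,B_j)$.

Start with the smallest stable reduction, $\xi_0=0$ and $\Lambda_0=U_0^6$.

**1) Types and ages.** A *type* at stage $j$ is an isomorphism class $\alpha$ of irreducible complex $H_j$-modules that occurs in $U_j^{\mathbb C}$. Write $U[\alpha]$ for its isotypic component, $d(\alpha)$ for its multiplicity in $U_j^{\mathbb C}$, and $m(\alpha)$ for its multiplicity in $\Lambda_j^{\mathbb C}$.

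For a type $\beta$ at stage $j+1$, let $n_{\alpha\beta}$ be its multiplicity in the restriction of $\alpha$ to $H_{j+1}$. Then $d(\beta)=\sum_\alpha n_{\alpha\beta}d(\alpha)$. Call $\beta$ *new* if $\sum_\alpha n_{\alpha\beta}\ge2$. Otherwise $\beta$ occurs exactly once in exactly one type $\alpha$, its *parent*. In that case $d(\beta)=d(\alpha)$ and $U[\beta]\subset U[\alpha]$.

New types and types at stage $0$ have *age* zero. Any other type has the age of its parent plus one. A type is *active* if its age is $0$ or $1$. Complex conjugation permutes the types and preserves age.

**2) One round.** If no type is active at stage $j$, stop. Otherwise, for each set $\{\alpha,\bar\alpha\}$ of active types, choose a real irreducible submodule $Y\subset\Lambda_j$ such that $Y^{\mathbb C}$ contains $\alpha$. Step 3 shows that one exists. The chosen modules are pairwise non-isomorphic, and hence orthogonal.

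Fix an orthogonal decomposition of $U_j^{\mathbb C}$ into irreducible $H_j$-modules, called *blocks*. For $t\in\mathcal T$ and $s\in V^{\mathbb C}$, define $M_t(s)$ by $\langle M_t(s)u,v\rangle=t(s,u,\bar v)$, using the Hermitian product. Any three blocks $S,Q,R$ give a linear map
$$N:S\to\operatorname{Hom}(Q,R),\qquad N(s)=\Pi_R M_t(s)|_Q, \tag{3}$$
where $\Pi_R$ is the orthogonal projection. If $Q$ and $R$ have the same type, identify them by a fixed $H_j$-equivariant unitary $b:R\to Q$. Extended by zero, $b$ belongs to $B_j^{\mathbb C}$.

For each block $S$ of active type, fix an equivariant surjection $\pi_S:Y^{\mathbb C}\to S$ from the corresponding $Y$. Choose $y_Y\in Y\setminus\{0\}$ so that every $\pi_S(y_Y)$ is generic for all the maps (3) on $S$. This is possible because there are finitely many conditions and $Y$ is Zariski dense in $Y^{\mathbb C}$.

Let $(W_{j+1},B_{j+1})$ be the stable reduction generated by $(W_j,B_j)$ and the entries of all $y_Y$. Let $\Lambda_j'$ be the orthogonal complement of the chosen modules in $\Lambda_j$, and put
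$$\xi_{j+1}=\xi_j+\sum_Y y_Y,\qquad \Lambda_{j+1}=\Lambda_j'\cap U_{j+1}^6.$$

To check $(*)$, let $x\in\xi_{j+1}+\Lambda_{j+1}\subset\xi_j+\Lambda_j$. A stable reduction containing its entries contains $(W_j,B_j)$. The orthogonal projection of $V^6$ onto $Y$ commutes with $H_j$, so it is a $6\times6$ matrix over $B_j$ by Lemma B.1. It sends $x$ to $y_Y$. The reduction therefore contains the entries of every $y_Y$, as required.

Each round increases $\dim W_j$, so the construction stops at some stage $J$.

**3) The supply never runs out.** We claim that every type satisfies
$$m(\alpha)\ge\begin{cases}6-\min(\operatorname{age}\alpha,2)&\text{if }d(\alpha)=1,\\[2pt] 8-2\min(\operatorname{age}\alpha,2)&\text{if }d(\alpha)\ge2.\end{cases} \tag{4}$$
At stage $0$ this holds because $m=6d$.

The module $Y^{\mathbb C}$ is $\alpha$, or $\alpha\oplus\bar\alpha$ with $\alpha\ne\bar\alpha$, or $\alpha\oplus\alpha$. The last case forces $d(\alpha)\ge2$, because $Y$ is isomorphic to a submodule of $U_j$. Thus an active type loses one copy if $d(\alpha)=1$, and at most two copies otherwise. Inactive types lose nothing. In particular, the multiplicity $m'(\alpha)$ in $(\Lambda_j')^{\mathbb C}$ is always at least $4$.

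By Lemma B.1, $\Lambda_{j+1}$ is obtained from $\Lambda_j'$ by removing its $H_{j+1}$-fixed part. Hence $m(\beta)=\sum_\alpha n_{\alpha\beta}m'(\alpha)$. A new type therefore has $m(\beta)\ge8$, and any other type inherits (4) from its parent. This proves the claim.

**4) What one round achieves.** Let $\beta_1,\beta_2,\beta_3$ be types at stage $j+1$ that are not new. Let $\alpha_1,\alpha_2,\alpha_3$ be their parents, and suppose that $\alpha_1$ is active. We claim that
$$\alpha_2\ne\alpha_3\ \text{ or }\ \beta_2=\beta_3\quad\Longrightarrow\quad\big\langle M_t(U[\beta_1])\,U[\beta_2],\,U[\beta_3]\big\rangle=0. \tag{5}$$

Take blocks $S,Q,R$ of types $\alpha_1,\alpha_2,\alpha_3$. Let $S_1,Q_1,R_1$ be the unique copies of $\beta_1,\beta_2,\beta_3$ in them. Such copies span the isotypic components, so it suffices to treat these three.

The generic vector $s=\pi_S(y_Y)$ lies in $W_{j+1}^{\mathbb C}$, because $\pi_S$ is given by a row of elements of $B_j^{\mathbb C}$. By (2), the map $N(s)$ in (3) commutes with $H_{j+1}$, and so does its adjoint.

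Suppose that $\alpha_2\ne\alpha_3$. Then $\beta_2$ does not occur in $R$, and $\beta_3$ does not occur in $Q$. So $Q_1\subset\ker N(s)$ and $R_1\perp\operatorname{im}N(s)$. Lemma B.3(1) gives $N(s')Q_1\perp R_1$ for all $s'\in S$.

Suppose instead that $\beta_2=\beta_3$. Then $\alpha_2=\alpha_3$, and $b$ identifies $R_1$ with $Q_1$. By Schur's lemma, $N(s)$ and $N(s)^*$ act on $Q_1$ by scalars $\lambda$ and $\bar\lambda$. Thus $Q_1$ lies in the kernel of $N(s)-\lambda$ and is orthogonal to its image. By Lemma B.3(2), the compression of $N(s')$ to $Q_1$ is a scalar $\ell(s')$ for every $s'\in S$. Taking traces gives
$$\ell(s')\dim Q_1=\operatorname{tr}\big(\Pi_{Q_1}b\,M_t(s')\big).$$
Since $\Pi_{Q_1}b\in B_{j+1}^{\mathbb C}$, condition (2) shows that the right side vanishes for $s'\in U_{j+1}^{\mathbb C}$. In particular it vanishes on $S_1$. This proves (5).

**5) Conclusion.** At stage $J$ every type has age at least $2$. Take any three types, ordered so that the first has the least age $e$. All three have ancestors back to stage $J-e$, and none of these ancestors is new after that stage. The ancestors of the first type are active at stages $J-e$ and $J-e+1$.

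If the other two types have the same ancestor at stage $J-e+1$, apply (5) with $j=J-e$. If their ancestors there differ, apply (5) with $j=J-e+1$. Isotypic components are contained in those of their ancestors, so the conclusion of (5) holds for our three types.

Conjugation preserves age, and $\mathcal T$ is closed under permuting arguments. Hence every $t\in\mathcal T$ vanishes on $U_J\times U_J\times U_J$. Every other component of $t$ has an argument in $W_J$, and is $H_J$-invariant by (2). So $t$ is $H_J$-invariant. By $(*)$, the entries of $\xi_J$ are the required six vectors. ∎

### C.2 Proof of Theorem 2.1

The following linear operations on $\mathcal P_k$ are equivariant:

- replacing the vector variables by linear combinations of them;
- taking a homogeneous component in any of the variables;
- multiplying by an invariant polynomial;
- differentiating in one variable along another;
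- integrating some of the variables against a standard Gaussian, denoted $\mathbb E$, or over a sphere centred at $0$.

Closed algebras are preserved by these operations, and matchings commute with them. In particular, a matching fixes invariant polynomials, preserves multidegrees, and satisfies $\mathbb E\,\varphi(P)=\mathbb E\,P$.

Let $\varphi$ be a matching on $\mathcal A$ of width $k$, and let $j<k$. Call $x'\in V^j$ a *partner* of $x\in V^j$ if $P(x)=\varphi(P)(x')$ for every $P\in\mathcal A$ that depends only on the last $j$ variables.

**Lemma C.1 (Fixing variables).** *Every $x\in V^j$ has a partner. The algebra $\mathcal A_x=\{P(\cdot,x):P\in\mathcal A\}$ is closed of width $k-j$. For any partner $x'$, the rule*
$$\varphi_x\big(P(\cdot,x)\big)=\varphi(P)(\cdot,x')$$
*defines a matching on $\mathcal A_x$. It agrees with $\varphi$ on $\mathcal A\cap\mathcal P_{k-j}$ and sends $\langle x_i,\cdot\rangle$ to $\langle x_i',\cdot\rangle$.*

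*Proof.* Let $\Sigma\subset V^j$ be the sphere through $x$ centred at $0$. If $P\in\mathcal A$ depends only on the last $j$ variables, then $P$ and $\varphi(P)$ have the same moments on $\Sigma$. They therefore have the same distribution, and so the same range on $\Sigma$. Applying this to $\sum_i(P_i-P_i(x))^2$ gives a point of $\Sigma$ that satisfies any finite set of partner conditions. Compactness gives a partner.

If $P(\cdot,x)=0$, then $y\mapsto\mathbb E_vP(v,y)^2$ vanishes at $x$. Its image under $\varphi$ vanishes at $x'$, so $\varphi(P)(\cdot,x')=0$. Thus $\varphi_x$ is well defined. An equivariant map $T$ on $\mathcal P_{k-j}$ extends to $T\otimes\mathrm{id}$ on $\mathcal P_k$, which gives closedness and the matching property. The last assertion follows because $\varphi$ fixes inner products of variables. ∎

By compactness of $G_0$, it suffices to prove the theorem for a finite tuple $P\in(\mathcal A\cap\mathcal P_r)^c$.

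**1) Trilinear forms from Taylor coefficients.** Let $E_s$ be the space of $c$-tuples of homogeneous polynomials of degree $s$ on $V^r$, with the Gaussian inner product. For $a\in V^r$, let $P_s\in E_s$ be the degree-$s$ part of $y\mapsto P(a+y)$. Write $\partial_{i,v}$ for differentiation in the $i$th variable along $v\in V$.

The derivative of $a\mapsto P_s$ in this direction is $\partial_{i,v}P_{s+1}$. Apply Lemma B.2 successively for $s=0,\dots,\deg P$. This gives a point $a$ at which
$$\partial_{i,v}P_{s+1}\in\mathfrak{so}(n)\cdot P_s+E_s^{\operatorname{Stab}(P_s)}\qquad\text{for all }s,i,v. \tag{6}$$
Fix $a$ by Lemma C.1. The resulting algebra has width at least $r+8$. It contains the components of $P$ and of each $P_s$, and the forms $\langle a_i,\cdot\rangle$. It also contains the finitely many nonzero trilinear forms
$$\tau_{s,i}(v,u,w)=\big\langle\partial_{i,v}P_{s+1},\ (uw^\top-wu^\top)\cdot P_s\big\rangle,$$
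since these are obtained from products and the listed operations using $r+3$ variables. Let $\mathcal T$ be the set of these forms.

**2) Fixing six more vectors.** Fix the six vectors that Lemma 2.1 provides for $\mathcal T$. We obtain a matching $\varphi'$ on a closed algebra $\mathcal A'$ of width $k'=k-r-6\ge r+2\ge3$. The algebra contains all the polynomials named in Step 1, and $\varphi'(P)=\varphi(P)$.

Let $W$ be the linear forms in one variable in $\mathcal A'$, and let $B$ be the bilinear forms in two variables in $\mathcal A'$. Gaussian integration computes contractions. For example, the product of $b,b'\in B$ is $\mathbb E_z[b(u,z)b'(z,v)]$, and the two operations in (2) are
$$\mathbb E_z\big[\langle w,z\rangle\,t(z,u,v)\big]\qquad\text{and}\qquad\mathbb E_{u,z}\big[b(z,u)\,t(v,u,z)\big].$$
These use three variables. Transposition, traces, outer products and the action of $B$ on $W$ use at most two. Hence $(W,B)$ is a $\mathcal T$-stable reduction, and $W$ contains the six vectors and each $a_i$.

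Put $H=H(W,B)$. By Lemma 2.1, every $\tau_{s,i}$ is $H$-invariant. By Lemma B.1, $\mathcal A'$ contains every $H$-invariant polynomial on $V^{k'}$.

**3) The tuple $P$ is $H$-invariant.** The constant $P_0$ is invariant. Suppose that $P_s$ is invariant, and put $L(v)=\partial_{i,v}P_{s+1}$. By (6), $L$ takes values in the $H$-invariant subspace $\mathfrak{so}(n)\cdot P_s+E_s^H$. For $h\in H$, so does
$$\delta(v)=h^{-1}\cdot L(hv)-L(v).$$
Invariance of $\tau_{s,i}$ and of $P_s$ gives $\delta(v)\perp\mathfrak{so}(n)\cdot P_s$.

If $Q\in E_s^H$, its components lie in $\mathcal A'$. The linear form $v\mapsto\langle L(v),Q\rangle$ is then computed with $r+1$ variables, so it belongs to $W$ and is $H$-invariant. This gives $\delta(v)\perp E_s^H$.

Thus $\delta=0$, and $h^{-1}\cdot P_{s+1}$ and $P_{s+1}$ have the same first derivatives. They are homogeneous of positive degree, so they are equal. By induction every $P_s$ is invariant. Since $H$ fixes $a$, the tuple $P$ is invariant too.

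**4) Realizing the matching.** By the formulas in Step 2, $\varphi'$ restricts to a unital homomorphism $B\to\operatorname{End}(V)$ that preserves transposes and traces. The algebra $B$ is semisimple, so its representations are determined by their traces. There is therefore an invertible intertwiner. Its orthogonal polar factor $g$ satisfies $\varphi'(b)=gbg^\top$ for all $b\in B$.

Taking $b=ww'^\top$ shows that $\varphi'(w)=\pm gw$ on $W$, with a common sign. Replace $g$ by $-g$ if necessary. Lemma B.1 now gives
$$\varphi'(Q)=g\cdot Q\qquad\text{for all }Q\in\mathcal P_{k'}^H. \tag{7}$$
In particular $\varphi(P)=g\cdot P$. This proves the theorem for $O(n)$.

**5) The case $SO(n)$.** If $H$ contains an element $h$ of determinant $-1$, then one of $g$ and $gh$ lies in $SO(n)$, and both satisfy (7).

Otherwise the determinant is an $H$-invariant $n$-linear form. By Lemma B.1, it is a linear combination of products of linear forms from $W$ and bilinear forms from $B$, with each variable used once. Some such product $C$ has nonzero tensor inner product $\langle\det,C\rangle$.

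The factors of $C$ have order at most two. After reordering variables we may therefore write $C=C_1\otimes C_2$, where both orders are at most $\lfloor n/2\rfloor+1\le k'$. Both $C_1$ and $C_2$ lie in $\mathcal A'$. Contracting $C_1$ with the determinant is an $SO(n)$-equivariant linear operation, whose result has the order of $C_2$. Multiplying this result by $C_2$ and integrating gives the constant $\langle\det,C\rangle$. Applying $\varphi'$ and (7) yields
$$\langle\det,C\rangle=\langle\det,g\cdot C\rangle=\det(g)\,\langle\det,C\rangle.$$
Hence $\det g=1$. ∎

### C.3 Proof of Theorem 2.2

**1) Local moments.** For integers $\rho\ge1$ and $d\ge0$, define $J_{\rho,d}(\mu,x)\in\mathcal P_{p+1}^c$ by
$$J_{\rho,d}(\mu,x)(u)=\int\Big(\rho-\|y-x\|^2-\sum_i\|v_i\|^2\Big)_+\Big(\langle u_0,y-x\rangle+\sum_i\langle u_i,v_i\rangle\Big)^d d\mu(y,v).$$
If $g\in G$ has linear part $R$, then $J_{\rho,d}(g\mu,gx)=R\cdot J_{\rho,d}(\mu,x)$. Compactly supported measures are determined by their moments, so for fixed $x$ these polynomials determine $\mu$.

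By the uniform boundedness principle, the measures in $K$ have uniformly bounded variation on each compact set. Hence each $J_{\rho,d}$ is continuous on $K\times\mathbb R^n$.

Let $\mathcal C$ be the smallest class of maps $(\mu,x)\mapsto A(\mu,x)\in\mathcal P_k$ that contains $1$ and the components of all $J_{\rho,d}$, and is closed under sums, products and $G_0$-equivariant linear maps. Each member is continuous, equivariant and of bounded degree. The members that depend only on the last $q$ variables give a unital algebra $\mathcal F$ of functions
$$(\mu,x,v)\mapsto A(\mu,x)(v)\qquad\text{on }K\times D.$$

**2) Separation.** Suppose that $\mathcal F$ does not separate $(\mu,x,v)$ from $(\mu',x',v')$. The algebra $\{A(\mu,x):A\in\mathcal C\}$ is closed. Define $\varphi(A(\mu,x))=A(\mu',x')$. This is well defined, because $\mathbb E A^2\in\mathcal F$ detects whether $A$ vanishes. It is a matching, and $v'$ is a partner of $v$.

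Fix $v$ by Lemma C.1, and apply Theorem 2.1 with $r=p+1$ and width $k-q$. We obtain $R\in G_0$ such that $Rv=v'$ and $R\cdot J_{\rho,d}(\mu,x)=J_{\rho,d}(\mu',x')$ for all $\rho,d$. The element $g\in G$ with linear part $R$ and $gx=x'$ then satisfies $g\mu=\mu'$.

So $\mathcal F$ separates orbits. By the Stone–Weierstrass theorem, it is dense in the continuous functions on $K\times D$ that agree along orbits.

**3) Realization by networks.** Encode a polynomial $P\in\mathcal P_k$ of degree at most $d$ as the function on frames
$$\widehat P(F)=\big[\,a\mapsto P(Fa)\,\big],\qquad a\in\mathbb R^{k\times k}.$$
The channels are the finitely many coefficients of this polynomial in $a$. The encoding is linear and equivariant. It is injective because every $k$-tuple of vectors has the form $Fa$. Sums and products of polynomials become pointwise operations on channels. The encoding of $J_{\rho,d}$ is exactly a first layer in (1).

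Let $T$ be an equivariant linear map. Choose a basis $e_i$ of the polynomials of degree at most $d$ whose encodings are orthonormal in $L^2$ of the frame manifold. Put
$$\kappa_T(F,F')=\sum_i\widehat{Te_i}(F)\,\widehat{e_i}(F')^\top.$$
This kernel does not depend on the choice of orthonormal basis, so it is $G_0$-invariant. Integration against it sends $\widehat P$ to $\widehat{TP}$. The choice $T=\mathrm{id}$ carries channels forward. In the last layer, replace $\widehat{Te_i}(F)$ by $e_i(0,v)$, with $v$ in the last $q$ variables, to evaluate at the query.

Multiply these kernels by continuous radial approximate identities $\eta_\epsilon(x-x')$ supported in $\|x-x'\|\le\epsilon$. Approximate the pointwise operations locally uniformly by perceptrons (Leshno et al., 1993). The exact features are jointly continuous on $K\times Z_k$. By induction over the finitely many layers, the network features converge to them locally uniformly. Thus every member of $\mathcal F$ is a uniform limit of networks on $K\times D$, which proves both universality statements.

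**4) The lower bound for $SE(n)$.** Suppose that $2k+1<n$. The two arguments of any kernel involve two positions and at most $2k$ vectors. Some affine hyperplane contains both positions and is parallel to all these vectors. Reflection in it fixes both arguments. Every $SE(n)$-invariant kernel is therefore $E(n)$-invariant, and every network is $E(n)$-equivariant.

Place atoms of distinct nonzero weights at the origin and at the $n$ standard basis points, with all vector components zero. This input and its mirror image in a coordinate hyperplane lie in different $SE(n)$-orbits. Every network gives them the same output at the query $0$. ∎

### C.4 Proofs of the Properties

**Proof of Proposition 2.1.** Identify $\mathbb R^4$ with the quaternions, so that $Z_1=\{(x,\alpha):|\alpha|=1\}$. Right multiplication by unit quaternions acts by isometries, and its orbits in $Z_1$ are labelled by $w=x\bar\alpha$. Let $\mu$ have density
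$$(1-|w|)_+\,\big(1,\langle w,\mathbf i\rangle,\langle w,\mathbf j\rangle\big)$$
on $Z_1$. By equivariance, all features on $Z_1$ are functions of $w$. Each layer acts on such functions by integration over $\mathbb R^4$ against
$$\tilde\kappa(w,w')=\int\kappa\big((w,1),(w'\alpha,\alpha)\big)\,d\alpha.$$
This kernel is invariant under simultaneous conjugation by unit quaternions, that is, under $SO(3)$ acting on the imaginary parts. Any two vectors in $\mathbb R^3$ are fixed by a reflection, so the kernel is also $O(3)$-invariant. All features are therefore even in $\langle w,\mathbf{ij}\rangle$. In particular, the outputs at $(\mathbf{ij},1)$ and $(-\mathbf{ij},1)$ coincide.

A symmetry of $\mu$ fixes the origin and preserves the bilinear forms $\langle w,\mathbf i\rangle=\langle x,\mathbf i\alpha\rangle$ and $\langle w,\mathbf j\rangle=\langle x,\mathbf j\alpha\rangle$. It commutes with left multiplication by $\mathbf i$ and $\mathbf j$, and hence by $\mathbf{ij}$. So it preserves $\langle w,\mathbf{ij}\rangle$, and the two input–query pairs lie in different orbits. ∎

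**Proof of Corollary 2.1.** Put $\mathcal A_r=\mathcal A\cap\mathcal P_r$, and let $\Gamma$ be its pointwise stabilizer in $O(n)$. If $\mathcal A_r$ does not separate $x,x'\in V^r$, then $x'$ is a partner of $x$ for the identity matching. Lemma C.1 and Theorem 2.1 give $g\in\Gamma$ with $gx=x'$.

By Stone–Weierstrass, every $Q\in\mathcal P_r^\Gamma$ is then a uniform limit of elements of $\mathcal A_r$ on the unit ball. Orthogonal projection in $L^2$ of the ball onto polynomials of degree at most $\deg Q$ is equivariant, so it preserves $\mathcal A_r$. It is continuous and fixes $Q$. Thus $Q$ lies in the closure of a finite-dimensional subspace of $\mathcal A_r$, and so $Q\in\mathcal A_r$. ∎
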